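# Dropout-Robust Sortition Without Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Volunteers drawn for a citizens' assembly often fail to attend, leaving the panel small and unrepresentative. Existing algorithms hedge against this using predicted dropout probabilities. We show that a little adaptivity makes predictions unnecessary, and we determine what each further round of it is worth. Our lotteries call volunteers in *waves*, and learn who attends after each wave. We compare them with a clairvoyant lottery that knows the dropouts in advance and obeys the same bounds on selection probabilities. The pool and the dropouts are arbitrary. Take $n$ volunteers, $k$ seats, $m$ quotas and selection probabilities of order $k/n$. One wave can be $\Omega(k)$ seats worse than the clairvoyant, but two waves come within $O(\sqrt{k\log 2m})$ seats. With $r$ waves and a $1\pm\varepsilon$ slack in the probability bounds, the gap falls to $\tilde O(m^{3/2}(k^{2^{1-r}}+1/\varepsilon))$. The exponent of $k$ is optimal for every $r$, and without slack no number of waves beats $\sqrt k$. When volunteers are independent draws from a stable population, records from an earlier assembly can replace the first of two waves. All our algorithms run in polynomial time.

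## 1 Introduction

A *citizens' assembly* is a group of ordinary people who are chosen by lot to deliberate on a public question. Its ***panel*** is drawn from a ***pool*** of volunteers by a lottery known as *sortition*. Following earlier work (Flanigan et al., 2020, 2021; Baharav and Flanigan, 2024), we ask three things of this lottery.

**I) Panel size.** The panel should have $k$ members.

**II) Representation.** It should meet lower and upper *quotas* on overlapping groups, such as age brackets and regions.

**III) Equality.** Each volunteer's chance of selection should lie in a prescribed interval $[\alpha,\beta]$.

**The dropouts problem.** Ideals I and II concern the people who actually attend. Assos et al. (2025) protect these ideals by choosing *alternates*, assuming independent dropouts with given probabilities. Gambhir, Flanigan and Roth (2025), henceforth GFR, allow arbitrary correlations and errors of up to $\gamma$ in the predicted probabilities $\tilde{\mathbf d}$. They compute a minimax-optimal fractional panel that satisfies ideal III, and then round it. Their paper closes with open problems, two of which point to the following gaps.

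**Gap 1.** *The value of reacting to dropouts.* GFR commit to the whole panel at once. They ask how this compares with methods that can add people after some dropouts are known.

**Gap 2.** *Reliance on predictions.* Both papers start from a dropout probability for each person. GFR explain why such estimates are unreliable, and ask how predictable dropouts are.

**Our goal.** We want to know how well ideals I–III can be met with no predictions and a given number of chances to react. We therefore let the organizer call people in $r$ *waves*. Anyone called may drop out, and anyone called who attends must be seated. The case $r=1$ is GFR's setting. In our algorithms, later waves come from a standby list of expected size $O(\beta n)$ that can be drawn in advance.

### 1.1 Approach and Contributions

Our benchmark is the best fractional panel in $[\alpha,\beta]^n$ chosen *with knowledge of the realized dropouts*. The *regret* of a procedure is its largest expected excess loss over this benchmark, across all dropout sets, measured in seats. A regret bound thus holds for every dropout distribution, every $\tilde{\mathbf d}$ and every $\gamma$ at once.

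The table states our results for $\alpha,\beta=\Theta(k/n)$. Here $\tilde O$ hides factors polynomial in $r$ and $\log(mn)$. Each lower bound holds on its own family of instances.

| Waves | Equality | Regret achieved | Lower bounds |
|---|---|---|---|
| $1$ | exact | $O(k)$ (trivial) | $\Omega(k)$ |
| $2$ | exact | $O(\sqrt{k\log 2m})$ | $\Omega(\sqrt k)$, even with unlimited waves |
| $r$ | up to $1\pm\varepsilon$ | $\tilde O\big(m^{3/2}(k^{2^{1-r}}+1/\varepsilon)\big)$ | $\Omega_r(k^{2^{1-r}})$, $\Omega(1/\varepsilon)$, $\Omega(\sqrt m)$ |

*Key challenge 1.* A first wave cannot tell us who else will attend. There are exponentially many combinations of features, and attendance may depend on them arbitrarily.

**Contribution I: Two waves nearly match clairvoyance.** Put a price on each quota. At these prices, the best selection probability for a person is $\beta$ if her attendance would help and $\alpha$ otherwise, *whether or not she will attend*. So only the prices must be learned. Moreover, ideal III already owes everyone probability $\alpha$, which pays for a uniform sample to learn from (Theorem 1). If there is no time for a second wave, a stable population lets past records serve as that sample (Theorem 3).

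*Key challenge 2.* To beat $\sqrt k$, later waves must be much smaller than earlier ones, since each brings its own noise. They can only add people, yet must cancel an error in any of $m$ directions. In some directions, very few attendees may be of use.

**Contribution II: The optimal tradeoff between waves and loss.** We hold back a share of each person's selection probability, proportional to the square root of her ridge leverage score. Up to factors polynomial in $m$ and $\log n$, a reserve of $\sqrt s$ seats then cancels the error of a wave of $s$ seats. This gives errors $k^{1/2},k^{1/4},k^{1/8},\dots$ on every pool (Theorem 2), and these exponents are optimal (Theorem 5). For fixed $m,\varepsilon$ and a pool of polynomial size, $(1+o(1))\log_2\log_2k$ waves are therefore necessary and sufficient for polylogarithmic regret. The slack $\varepsilon$ is needed as well (Theorem 6).

### 1.2 Additional Related Work

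We take the loss and the notion of equality from GFR. Like them, we play a no-regret learner against a best response (Freund and Schapire, 1999). In our game the learner sets prices and the lottery responds. Do et al. (2021) build a representative committee from volunteers who arrive one at a time. They do not impose equality, and their bound for an unknown population grows with the number of feature combinations.

Learning prices from a random sample is a standard method in online allocation (Devanur and Hayes, 2009; Agrawal and Devanur, 2015; Devanur et al., 2019). Theorems 1 and 3 adapt it to decisions that are made before attendance is seen.

Iterated square roots are also familiar. They arise in one-dimensional multistage sampling (Bartroff, 2006), and Theorem 5 is in that spirit. They arise in online allocation with few re-optimizations too (Jasin and Kumar, 2012; Bumpensanti and Wang, 2020). The closest such result is by Li et al. (2024), who obtain regret close to $T^{2^{1-M}}$ over $T$ periods from $M$ linear programs. There, arrivals come from a fixed finite set of types, and each is observed before it is accepted. Theorem 2 has only $r-1$ rounds of feedback and an equality constraint. It holds uniformly over pools with exponentially many types. Its corrections resemble survey calibration (Deville and Särndal, 1992), and its reserves use ridge leverage scores (Alaoui and Mahoney, 2015).

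## 2 Model

**Instance.** The pool $N$ has $n$ agents. There are $m$ groups, one per feature-value pair, and $a_i\in\{0,1\}^m$ lists the groups of agent $i$. Group $g$ has integer quotas $1\le\ell_g\le u_g$. One group, the *size group*, contains everyone and has $\ell_g=u_g=k$. We are given $0<\alpha\le\beta\le1$ and write
$$\rho=\beta/\alpha,\qquad b=\beta n .$$
We assume $\alpha n\ge2$ and $b\ge k$.

### 2.1 Dropouts and Waves

An adversary chooses the set $D\subseteq N$ of agents who will drop out if called. It may draw $D$ from any distribution, independently of the lottery's coins. Let $R=N\setminus D$ and $z_i=\mathbb I(i\in R)$.

An *$r$-wave procedure* calls $r$ disjoint sets of agents in turn. After each wave it sees $z_i$ for the agents just called. If $K$ is the set of all called agents, the final panel is $K\cap R$, with group counts $v(K)=\sum_{i\in K\cap R}a_i$. The procedure is *$(\alpha,\beta)$-equal* if $\Pr[i\in K]\in[\alpha,\beta]$ for every $i$ and every $D$.

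### 2.2 Loss and Regret

Let $u_{\min}=\min_gu_g$. We measure GFR's loss in seats by multiplying it by $u_{\min}$:
$$\Phi(v)=u_{\min}\max_g\frac{\max\{\ell_g-v_g,\ v_g-u_g\}}{u_g}=\max_{s\in[2m]}\big(c_s+\langle\phi_s,v\rangle\big).$$
Here $|c_s|\le k$ and $\|\phi_s\|_1\le1$, so $\Phi$ is convex and $1$-Lipschitz in $\|\cdot\|_\infty$. Define
$$\mathrm{OPT}(D)=\min_{p\in[\alpha,\beta]^N}\Phi\Big(\sum_{i\in R}p_ia_i\Big),\qquad \text{regret}=\max_{D\subseteq N}\Big(\mathbb E\,\Phi(v(K))-\mathrm{OPT}(D)\Big).$$

**Strength of the benchmark.** Consider any scheme that, given $D$, seats each $i\in R$ with probability in $[\alpha,\beta]$. By Jensen's inequality its expected loss is at least $\mathrm{OPT}(D)$, even if it uses alternates or knows $D$. Every fixed fractional panel in $[\alpha,\beta]^N$ also has loss at least $\mathrm{OPT}(D)$. So in GFR's units, a procedure with regret $\Gamma$ exceeds their fractional minimax value by at most $\Gamma/u_{\min}$, for every $\tilde{\mathbf d}$ and $\gamma$.

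## 3 Our Selection Algorithms

### 3.1 Two Waves

For a probability vector $y$ on $[2m]$, let $\phi_y=\sum_sy_s\phi_s$. Set $\psi_y(a)=\beta$ if $\langle\phi_y,a\rangle<0$, and $\psi_y(a)=\alpha$ otherwise. This rule is a best response regardless of attendance:
$$z\,\psi_y(a)\langle\phi_y,a\rangle\le z\,p\,\langle\phi_y,a\rangle\qquad\text{for all }z\in\{0,1\},\ p\in[\alpha,\beta].\tag{1}$$

**Algorithm 1: Learn-Rule.** The input is a list of records $(a^t,z^t)$, $t=1,\dots,T$.

1. Let $\zeta=\frac1{2b}\sqrt{2\ln(2m)/T}$.
2. For $t=1,\dots,T$, set $y^t_s\propto\exp(\zeta\sum_{t'<t}g^{t'}_s)$, and then $g^t_s=c_s+n\,z^t\,\psi_{y^t}(a^t)\langle\phi_s,a^t\rangle$.
3. Return the rule $\hat p=\frac1T\sum_t\psi_{y^t}$.

**Algorithm 2: Two-Wave.**

1. Let $T=\lfloor\alpha n/2\rfloor$ and $\pi=T/n$. Order the pool uniformly at random and call the first $T$ agents.
2. Run Learn-Rule on their records, in that order.
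3. Call each remaining agent $i$ independently with probability $(\hat p(a_i)-\pi)/(1-\pi)$.

### 3.2 Many Waves

Fix $r\ge2$ and $\varepsilon\in(0,\frac12]$ with $(1+\varepsilon)\beta\le1$. For large absolute constants $C_1,C_2$, put
$$\eta=\frac{\varepsilon}{3\rho},\quad L=C_1rm\ln(mn),\quad B=C_2\sqrt{\rho L},\quad\lambda=\frac{mB^2}{\eta^2},\quad J=[\alpha-\beta\eta,\ \beta+\beta\eta].$$
Write $\|x\|_M=\sqrt{x^\top Mx}$, and let $\mathrm{clip}_J$ be the projection onto an interval $J$.

Two devices limit the number of rules the algorithm can produce. For $y\in\mathbb R^m$, obtain $[y]$ by clipping each coordinate to $[-1,1]$ and rounding it toward zero to a multiple of $1/(mn^3)$. Call a matrix *short* if it is $\lambda I$ plus at most $9m$ terms $\omega\,a_ia_i^\top$, with $i\in N$ and $\omega\in\{0,1,\dots,2n^2\}$.

**Algorithm 3: Multi-Wave.**

1. *Pilot.* Give each agent an independent uniform ticket $U_i\in(0,1]$. In wave 1, call those with $U_i\le\alpha/2$. Let $P$ be those who attend. For a function $f$ on $N$, write $\hat S[f]=\frac2\alpha\sum_{i\in P}f(i)$. This estimates $S[f]=\sum_{i\in R}f(i)$.
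2. *Reserves.* Let $\nu_2\equiv2\beta$. For $j=2,\dots,r$, set $M_j=\hat S[\nu_jaa^\top]+\lambda I$. Find a short $Q_j$ with $\frac14M_j\preceq Q_j\preceq M_j$, and set
$$\nu_{j+1}(i)=B\,\|a_i\|_{Q_j^{-1}}\,\nu_j(i).$$
3. *Plan.* Minimize $\Phi(\hat S[qa])+\frac1{2n}\hat S[q^2]$ over $q\in J^P$. The optimum has the form $q(i)=\mathrm{clip}_J(-n\langle y,a_i\rangle)$ with $\|y\|_1\le1$. For all $i\in N$, set $\hat p(i)=\mathrm{clip}_J(-n\langle[y],a_i\rangle)$.
4. *Hold back.* Set $\theta_1\equiv0$ and $x_2=\hat p-\frac12\sum_{j=3}^r\nu_j$.
5. For $j=2,\dots,r$:
   - Set $\theta_j=\theta_{j-1}+x_j$. In wave $j$, call all uncalled agents with $U_i\le\theta_j(i)$.
   - Compute the *surprise* $e_j=\sum_{i\in R}\mathbb I\big(\theta_{j-1}(i)<U_i\le\theta_j(i)\big)\,a_i-\hat S[x_ja]$.
   - If $j<r$, let $w_j=M_j^{-1}e_j$ and
$$x_{j+1}(i)=\mathrm{clip}_{[0,\nu_{j+1}(i)]}\Big(\tfrac12\nu_{j+1}(i)-\nu_j(i)\langle[w_j],a_i\rangle\Big).$$

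The surprise $e_j$ involves only agents who have already been called, and $e_2$ covers the first two waves. Appendix A.4 justifies steps 2 and 3.

**Efficiency.** We count real arithmetic and uniform sampling at unit cost. Beyond linear algebra, the algorithms need only spectral sparsification and one convex quadratic program with rational data. Both take polynomial time (Batson et al., 2012; Kozlov et al., 1980).

## 4 Guarantees on Ideals I–III

We begin with ideals I and II. Full proofs are in Appendix A.

**Theorem 1 (Two waves).** *On every instance, Two-Wave has regret $O(\sqrt{\rho\,b\log2m})$.*

*Proof sketch.* By (1), each rule $\psi_{y^t}$ does at least as well at prices $y^t$ as the clairvoyant panel. The no-regret property turns this into a bound on all quotas for the average rule. The random order carries that bound over to the uncalled agents. ∎

**Theorem 2 ($r$ waves).** *For every instance and every $D$, with probability at least $1-1/n$, Multi-Wave satisfies*
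$$\Phi(v(K))\le\mathrm{OPT}(D)+O\Big(\rho\,r\,m^{3/2}\log(mn)\Big(b^{\,2^{1-r}}+\frac{\rho r}{\varepsilon}\Big)\Big).$$
*Its regret obeys the same bound. For $r=2+\lceil\log_2\log_2b\rceil$, the term $b^{2^{1-r}}$ is at most $2$.*

*Proof sketch.* A union bound over all possible rules gives $\|e_j\|_{M_j^{-1}}\le B/2$. This is exactly what the reserve $\nu_{j+1}$ needs in order to cancel $e_j$, up to a small ridge residual. Only the last surprise remains. It is small because $\hat S[\nu_{j+1}]\le2B\sqrt{m\hat S[\nu_j]}$. ∎

If dropouts become known too late for a second wave, the sample can come from the past.

**Theorem 3 (One wave with records).** *Suppose that the pairs $(a_i,z_i)$, $i\in N$, and $T$ further records are independent draws from one unknown distribution. Run Learn-Rule on the records, and call each $i$ independently with probability $\hat p(a_i)$. Then*
$$\mathbb E\big[\Phi(v(K))-\mathrm{OPT}(D)\big]=O\Big(\sqrt{(b+b^2/T)\log2m}\Big).$$

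When this lottery is run with tickets, everyone with $U_i\le\alpha$ is called whatever their features. One such assembly thus supplies about $\alpha n$ records, which matches the bound of Theorem 1 at the next assembly.

This can happen while prediction is hopeless. Let $a$ be uniform over far more than $T$ types, and let $z$ be a random function of $a$. For a type absent from the records, any predicted dropout probability is off by at least $\frac12$ with probability at least $\frac12$.

**Theorem 4 (Equality).** *Two-Wave and the lottery of Theorem 3 are $(\alpha,\beta)$-equal. Multi-Wave is $((1-\varepsilon)\alpha,(1+\varepsilon)\beta)$-equal.*

*Proof.* Learn-Rule returns a rule with values in $[\alpha,\beta]$, which settles the one-wave lottery. In Two-Wave, agent $i$ is in the first wave with probability $\pi$. Otherwise she is called with conditional probability between $\frac{\alpha-\pi}{1-\pi}$ and $\frac{\beta-\pi}{1-\pi}$. The total lies in $[\alpha,\beta]$.

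For Multi-Wave, every short matrix $Q$ has $\|a_i\|_{Q^{-1}}\le\sqrt{m/\lambda}=\eta/B$. Hence $\nu_{j+1}\le\eta\nu_j$ and $\sum_{j\ge3}\nu_j\le4\beta\eta$. Since $\hat p(i)\in J$ and $3\beta\eta=\varepsilon\alpha$, we always have
$$(1-\varepsilon)\alpha\le\theta_2\le\dots\le\theta_r\le(1+\varepsilon)\beta,\qquad0\le x_j\le\nu_j\le2\beta.\tag{2}$$
As $\alpha/2\le(1-\varepsilon)\alpha$, agent $i$ is called exactly when $U_i\le\theta_r(i)$. So she is called whenever $U_i\le(1-\varepsilon)\alpha$, and never when $U_i>(1+\varepsilon)\beta$. ∎

## 5 Fundamental Tradeoffs

The first two lower bounds use only the size quota, so that $\Phi(v)=|v-k|$. Proofs are in Appendix B.

***Waves* versus *loss*.** No procedure improves on the exponents of Theorem 2, even with perfect predictions and no equality requirement.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds. Let $m=1$, $n\ge32k$, $\alpha=k/n$ and $\beta=8k/n$. Every $r$-wave procedure has regret at least $c\,6^{-r}k^{2^{1-r}}-1$. The bound holds on average over a known dropout distribution whose marginals all equal $\frac12$.*

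This distribution is available to GFR's adversary even at $\gamma=0$. On it, every one-shot panel misses the target by $\Omega(k)$ seats in expectation, while Two-Wave misses it by $O(\sqrt k)$.

***Equality* versus *loss*.** Under exact equality, further waves do not improve the worst-case dependence on $k$.

**Theorem 6.** *Let $m=1$, $n\ge k^2$, $\alpha=k/n$, $\beta=2k/n$ and $0\le\varepsilon\le1/(2\sqrt k)$. Consider a procedure, with any number of waves, that calls each agent with probability at most $(1+\varepsilon)\beta$ for every $D$. Its regret is $\Omega(\sqrt k)$ as $k\to\infty$.*

Taking $k=\lfloor1/(4\varepsilon^2)\rfloor$ shows that the term $1/\varepsilon$ in Theorem 2 is necessary, up to logarithmic factors.

***Features* versus *loss*.** The classical Hadamard bound on discrepancy (see Spencer, 1985) shows that Theorem 2 needs a polynomial factor in $m$.

**Proposition 7.** *For infinitely many $m$, there is an instance on which every procedure has regret $\Omega(\sqrt m)$.*

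## 6 Future Work

Our bounds settle the exponents of $k$ and $1/\varepsilon$, but not the dependence on $m$ or $\rho$. They say nothing when $\alpha=0$. The factor $m^{3/2}\log(mn)$ makes Theorem 2 uninformative for panels of a few dozen people, and we have not tested the algorithms on assembly data.

We also assume that a person's response does not depend on when she is called. For Two-Wave, violations of this assumption have a limited cost. If the second wave follows another fixed dropout set $D'$, the expected loss rises by at most $\beta|D\triangle D'|$, because each agent is called with probability at most $\beta$. A full theory for behavior that drifts between waves remains open.

## A Supplemental Materials from Sections 3 and 4

Throughout, $p^*$ attains $\mathrm{OPT}(D)$.

### A.1 Standard Tools

**Sampling** (Hoeffding, 1963). Draw $s$ vectors without replacement from a finite family in $[0,c]^m$. The expected $\ell_\infty$ distance between the sample mean and the family's mean is at most $c\sqrt{\ln(2m)/(2s)}$.

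**Bernstein's inequality.** Let $X_i$ be independent and centered, with $|X_i|\le c$ and total variance at most $W$. Then $|\sum_iX_i|\le\sqrt{2WL}+cL$ with probability at least $1-2e^{-L}$, for any $L>0$.

**Exponential weights.** The gains in Learn-Rule lie in $[-2b,2b]$, because $|c_s|\le k\le b$. The standard regret bound gives
$$\max_s\frac1T\sum_tg^t_s\le\frac1T\sum_t\langle y^t,g^t\rangle+2b\sqrt{2\ln(2m)/T}.$$
Suppose the records are random, and let $\bar g^t$ be the expectation of $g^t$ given the earlier records. Those records determine $y^t$, so $\mathbb E\langle y^t,g^t\rangle=\mathbb E\langle y^t,\bar g^t\rangle$. Azuma's inequality, applied to the $2m$ martingales $\sum_t(\bar g^t_s-g^t_s)$, then yields
$$\mathbb E\max_s\frac1T\sum_t\bar g^t_s\le\frac1T\sum_t\mathbb E\langle y^t,\bar g^t\rangle+O\Big(b\sqrt{\log(2m)/T}\Big).\tag{3}$$

**Sparsification** (Batson et al., 2012). Let $V$ be a nonnegative combination of matrices $a_ia_i^\top\in\mathbb R^{m\times m}$. In polynomial time one can find a nonnegative combination $V'$ of at most $9m$ of them with $\frac14V\preceq V'\preceq V$.

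### A.2 Proof of Theorem 1

Fix $D$. Note that $\alpha n/4\le T\le\min\{n,b\}/2$. Let $\sigma$ be the random order, and define
$$N_t=\{\sigma(t),\dots,\sigma(n)\},\qquad A_t[f]=\frac n{|N_t|}\sum_{i\in N_t}f(i),\qquad\xi=\sqrt{b\ln2m}.$$
Let $t\le t'\le T+1$, and let $f:N\to[0,\beta]^m$ be determined by $\sigma(1),\dots,\sigma(t-1)$. Given these agents, $N_{t'}$ is a uniform subset of $N_t$ of size at least $n/2$. The sampling bound gives
$$\mathbb E\,\|A_{t'}[f]-A_t[f]\|_\infty\le\beta\sqrt{n\ln2m}\le\xi.\tag{4}$$

*Step 1: each rule competes with the clairvoyant.* Let $f_t(i)=z_i\psi_{y^t}(a_i)a_i$ and $f^*(i)=z_ip_i^*a_i$. Since $\sigma(t)$ is uniform in $N_t$, we have $\bar g^t_s=c_s+\langle\phi_s,A_t[f_t]\rangle$. By (1),
$$\langle y^t,\bar g^t\rangle\le\sum_sy^t_s\big(c_s+\langle\phi_s,A_t[f^*]\rangle\big)\le\Phi(A_t[f^*]).$$
As $\Phi(A_1[f^*])=\mathrm{OPT}(D)$, inequality (4) gives $\mathbb E\langle y^t,\bar g^t\rangle\le\mathrm{OPT}(D)+\xi$.

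*Step 2: averaging.* Let $\bar v=\frac1T\sum_tA_t[f_t]$. The left side of (3) is $\mathbb E\,\Phi(\bar v)$. Since $b/T\le4\rho$,
$$\mathbb E\,\Phi(\bar v)\le\mathrm{OPT}(D)+O(\sqrt\rho\,\xi).$$

*Step 3: passing to the uncalled agents.* Let
$$v'=\frac1T\sum_tA_{T+1}[f_t]=\frac1{1-\pi}\sum_{i\in N_{T+1}}z_i\,\hat p(a_i)\,a_i .$$
Applying (4) to each $f_t$ gives $\mathbb E\|v'-\bar v\|_\infty\le\xi$.

*Step 4: the actual panel.* Let $X=\sum_{t\le T}z_{\sigma(t)}a_{\sigma(t)}$ and $Z=\sum_{i\in N}z_ia_i$. Then
$$\mathbb E[v(K)\mid\sigma]=X+v'-\frac\pi{1-\pi}(Z-X)=v'+\frac{X-\pi Z}{1-\pi}.$$
By the sampling bound, the last term has expected norm at most $\sqrt{2T\ln2m}\le\xi$.

Given $\sigma$, the second wave adds to each coordinate a sum of independent Bernoulli variables with mean at most $b$. By Bernstein's inequality and a union bound, its expected $\ell_\infty$ deviation from its mean is $O(\xi+\log2m)$. This expectation is also at most $2b$, because the size coordinate dominates the others. As $\min\{b,\ln2m\}\le\xi$, it is $O(\xi)$.

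Thus $\mathbb E\|v(K)-\bar v\|_\infty=O(\xi)$. Step 2 and the Lipschitz property finish the proof. ∎

### A.3 Proof of Theorem 3

Let $(a,z)$ be a fresh draw. Now $\bar g^t_s=c_s+n\,\mathbb E_{a,z}[z\psi_{y^t}(a)\langle\phi_s,a\rangle]$. For every fixed $y$ and every realized pool, (1) gives
$$\sum_sy_sc_s+\sum_{i\in N}z_i\psi_y(a_i)\langle\phi_y,a_i\rangle\le\mathrm{OPT}(D).$$
Taking expectations over the pool shows that $\langle y^t,\bar g^t\rangle\le\mathbb E\,\mathrm{OPT}(D)$. By (3), the vector $\bar v=n\,\mathbb E_{a,z}[z\hat p(a)a]$ satisfies
$$\mathbb E\,\Phi(\bar v)\le\mathbb E\,\mathrm{OPT}(D)+O\Big(b\sqrt{\log(2m)/T}\Big).$$
Given the records, coordinate $g$ of $v(K)$ is binomial with mean $\bar v_g\le b$. As in Step 4 above, $\mathbb E\|v(K)-\bar v\|_\infty=O(\sqrt{b\log2m})$. ∎

### A.4 Proof of Theorem 2

Fix $D$. Since $\alpha n\ge2$, we always have $\hat S[1]\le n^2$ and $\hat S[\nu_j]\le2n^2$. If $\|y\|_\infty\le1$, then $\|y-[y]\|_1\le n^{-3}$. Put
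$$\Lambda=\tfrac12B\sqrt\lambda=\frac{\sqrt m\,B^2}{2\eta},\qquad\tau=\hat S[\hat pa],\qquad e_*=\hat S[p^*a]-S[p^*a].$$

**Lemma 8 (Steps 2 and 3).** *The matrices $Q_j$ and the vector $y$ in Multi-Wave exist, and*
$$\Phi(\tau)\le\min_{q\in J^P}\Phi(\hat S[qa])+5\rho .$$

*Proof.* Sparsify $V=M_j-\lambda I$. The diagonal entry of the size group shows that each weight is at most $\hat S[\nu_j]\le2n^2$. Round the weights down to integers and add $\lambda I$ to get a short matrix $Q_j\preceq M_j$. Rounding removes a matrix of norm at most $9m^2$. Also $\lambda\ge36m^2$, because $\eta\le\frac16$ and $B^2\ge m$. Hence $Q_j\succeq\frac14V+\frac34\lambda I\succeq\frac14M_j$.

Let $q$ solve the program in step 3. By the optimality conditions, there is a subgradient $y$ of $\Phi$ at $\hat S[qa]$ such that each $q(i)$ minimizes $x\langle y,a_i\rangle+x^2/(2n)$ over $x\in J$. This is the stated form. We have $\|y\|_1\le1$ by the Lipschitz property, and $y$ can be found from $q$ by linear programming.

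On $J^P$ the quadratic penalty lies between $0$ and $\frac1{2n}\cdot\frac{2n}\alpha(2\beta)^2\le4\rho$. Finally, $|\hat p-q|\le n^{-2}$ on $P$, so $\|\tau-\hat S[qa]\|_\infty\le1$. ∎

**Lemma 9 (Surprises are small).** *With probability at least $1-1/n$,*
$$\|e_j\|_{M_j^{-1}}\le B/2\ \ (2\le j\le r),\qquad\|e_*\|_{M_2^{-1}}\le B/2,\qquad\hat S[\nu_2]\le3b+8B^2 .$$

*Proof.* Let $\mathcal G$ be the range of $[\cdot]$, so $|\mathcal G|\le(3mn^3)^m$. There are at most $(3n^3)^{9m}$ short matrices. The functions $(\nu_j,x_j,\theta_j)_{j=2}^r$ are determined by at most $r$ short matrices and at most $r$ points of $\mathcal G$. They therefore lie in a family $\mathcal F$ that does not depend on the tickets, with $\ln|\mathcal F|=O(rm\log(mn))$. This count does not depend on $B$ or $\lambda$. Every member of $\mathcal F$ satisfies (2), so its thresholds lie in $[0,1]$.

Fix a member of $\mathcal F$, an index $j$, and $y\in\mathcal G$ with $\|y\|_1\le1$. Write
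$$t(i)=\langle y,a_i\rangle\in[-1,1],\qquad W=S[\nu_jt^2],\qquad\hat W=\hat S[\nu_jt^2].$$
Since $0\le x_j\le\nu_j$, Bernstein's inequality gives, with failure probability at most $2e^{-L}$,
$$\Big|\sum_{i\in R}\mathbb I\big(\theta_{j-1}(i)<U_i\le\theta_j(i)\big)\,t(i)-S[x_jt]\Big|\le\sqrt{2WL}+L.\tag{5}$$
Next let $f$ be a fixed function with $|f|\le\nu_j|t|$. Then $\hat S[f]-S[f]$ is a sum of independent centered terms. Each is bounded by $2\beta\cdot\frac2\alpha=4\rho$, and their total variance is at most $\frac2\alpha S[f^2]\le4\rho W$. With the same failure probability,
$$|\hat S[f]-S[f]|\le\sqrt{8\rho WL}+4\rho L.\tag{6}$$
We use (6) for $f=x_jt$, for $f=\nu_jt^2$, and, when $j=2$, for $f=p^*t$.

Choose $C_1$ so that $L\ge\ln(8rn|\mathcal F||\mathcal G|)$. With probability at least $1-1/n$, all these inequalities hold together. In particular, they hold for the member of $\mathcal F$ that the algorithm actually produces.

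The case $f=\nu_jt^2$ gives $|\hat W-W|\le W/2+8\rho L$. If $j=2$ and $y$ is the unit vector of the size group, then $W\le2b$, and the bound on $\hat S[\nu_2]$ follows. In general we get $W\le2\hat W+16\rho L$. Adding (5) to the case $f=x_jt$ of (6) then gives
$$|\langle y,e_j\rangle|=O\Big(\sqrt{\rho L(\hat W+\rho L)}\Big).\tag{7}$$

Now take any $y\in\mathbb R^m$ with $\|y\|_1=1$. Replacing $y$ by $[y]$ changes $\langle y,e_j\rangle$ by at most $1$, since $\|e_j\|_\infty\le2n^2$. It changes $\hat W$ by at most $2$. So (7) holds for $y$ as well. Moreover,
$$\|y\|_{M_j}^2=\hat W+\lambda\|y\|_2^2\ge\hat W+\lambda/m\ge\hat W+\rho L .$$
Hence $|\langle y,e_j\rangle|\le C\sqrt{\rho L}\,\|y\|_{M_j}$, where $C$ is an absolute constant that works for all $C_2\ge1$. By homogeneity this holds for every $y$. Taking $C_2\ge2C$ gives $\|e_j\|_{M_j^{-1}}\le B/2$. The same argument with $f=p^*t$ bounds $e_*$. ∎

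**Lemma 10 (Small surprises can be cancelled).** *Suppose $\|e\|_{M_j^{-1}}\le B/2$. Let $w=M_j^{-1}e$ and $\chi(i)=-\nu_j(i)\langle w,a_i\rangle$. Then*
$$|\chi|\le\tfrac12\nu_{j+1},\qquad\|\hat S[\chi a]+e\|_\infty\le\Lambda,\qquad\|w\|_\infty\le1 .$$

*Proof.* By Cauchy–Schwarz and $Q_j\preceq M_j$,
$$|\langle w,a_i\rangle|\le\|e\|_{M_j^{-1}}\|a_i\|_{M_j^{-1}}\le\tfrac B2\|a_i\|_{Q_j^{-1}},$$
which is the first claim. Next, $\hat S[\chi a]=-(M_j-\lambda I)w=-e+\lambda w$. The other two claims follow from $\lambda\|w\|_2^2\le\|w\|_{M_j}^2\le B^2/4$. ∎

**Lemma 11 (Reserves shrink).** *Let $\mu_j=\hat S[\nu_j]/(4mB^2)$. Then $\mu_{j+1}\le\sqrt{\mu_j}$.*

*Proof.* By Cauchy–Schwarz and $M_j\preceq4Q_j$,
$$\hat S[\nu_{j+1}]^2\le B^2\,\hat S[\nu_j]\ \hat S\big[\nu_j\,a^\top Q_j^{-1}a\big]\le B^2\,\hat S[\nu_j]\,\operatorname{tr}(Q_j^{-1}M_j)\le4mB^2\,\hat S[\nu_j].\qquad∎$$

**Proof of Theorem 2.** Work on the event of Lemma 9.

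*The plan is good.* Apply Lemma 10 with $j=2$ and $e=e_*$. Since $|\chi|\le\frac12\nu_3\le\beta\eta$, the function $q=p^*+\chi$ takes values in $J$. Also $\hat S[qa]-S[p^*a]=\hat S[\chi a]+e_*$ has norm at most $\Lambda$. By Lemma 8,
$$\Phi(\tau)\le\mathrm{OPT}(D)+\Lambda+5\rho.\tag{8}$$

*The waves follow the plan.* For $2\le j<r$, let $\chi_j$ be given by Lemma 10 for $e=e_j$. Then $\frac12\nu_{j+1}+\chi_j$ lies in $[0,\nu_{j+1}]$. Rounding $w_j$ moves this value by at most $2n^{-3}$, and clipping cannot increase that distance. So $x_{j+1}$ is within $2n^{-3}$ of $\frac12\nu_{j+1}+\chi_j$.

By the definition of the surprises, $v(K)=\sum_{j=2}^r(\hat S[x_ja]+e_j)$. The terms $\frac12\nu_j$ cancel against those subtracted in $x_2$, leaving
$$\Big\|v(K)-\tau-\sum_{j=2}^{r-1}\big(\hat S[\chi_ja]+e_j\big)-e_r\Big\|_\infty\le r .$$
Lemma 10 now gives
$$\|v(K)-\tau\|_\infty\le r(\Lambda+1)+\|e_r\|_\infty.\tag{9}$$

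*The last surprise is small.* Lemma 9 and $b\ge2$ give $\mu_2\le2b$. By Lemma 11, $\sqrt{\mu_r}\le(2b)^{2^{1-r}}\le2\,b^{2^{1-r}}$. Every diagonal entry of $M_r$ is at most $\hat S[\nu_r]+\lambda$. By Cauchy–Schwarz,
$$\|e_r\|_\infty\le\tfrac B2\sqrt{4mB^2\mu_r+\lambda}\le2\sqrt m\,B^2\,b^{2^{1-r}}+\Lambda.\tag{10}$$

Combining (8)–(10),
$$\Phi(v(K))-\mathrm{OPT}(D)=O\Big(\sqrt m\,B^2\big(b^{2^{1-r}}+r/\eta\big)\Big).$$
This is the claimed bound, since $B^2=O(\rho rm\log(mn))$ and $1/\eta=3\rho/\varepsilon$. Off the event of Lemma 9 the excess loss is at most $n$, which adds at most $1$ to the regret. ∎

## B Supplemental Materials from Section 5

### B.1 Proof of Theorem 5

Draw $q$ uniformly from $\{\frac14,\frac34\}$, and let agents attend independently with probability $q$. If $|R|\ge n/8$, then $p\equiv k/|R|$ is feasible and $\mathrm{OPT}(D)=0$. Otherwise $\mathrm{OPT}(D)\le k$. By Hoeffding's inequality, $\mathbb E\,\mathrm{OPT}(D)\le ke^{-n/32}\le1$.

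Let $G_j$ be $k$ minus the number of agents seated after $j$ waves. The final loss is $|G_r|$.

*The first wave.* Condition on its size $w$, which is independent of $q$. If $w\le2k$ and $q=\frac14$, Markov's inequality shows that at most $3k/4$ agents attend with probability at least $\frac13$. If $w>2k$ and $q=\frac34$, Markov's inequality for the number of dropouts shows that at least $5w/8>5k/4$ attend with probability at least $\frac13$. So $\Pr[|G_1|\ge k/4]\ge\frac16$.

*Anti-concentration.* There is an absolute constant $c_1>0$ such that, for all $w\ge1$ and all integers $G$,
$$\Pr\big[|\mathrm{Bin}(w,q)-G|\ge c_1\sqrt w\big]\ge\tfrac14.\tag{11}$$
Indeed, every atom of this binomial has mass at most $\min\{\frac34,C/\sqrt w\}$ for an absolute constant $C$. The complement of the event in (11) contains one integer if $c_1\sqrt w\le1$, and at most $3c_1\sqrt w$ integers otherwise. So $c_1=1/(4C)$ works.

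*Later waves.* Condition on $q$, the procedure's coins and the first $j$ waves. The uncalled agents still attend independently with probability $q$. Let $w$ be the size of the next wave.

- If $G_j\le0$, then $|G_{j+1}|\ge|G_j|\ge\sqrt{|G_j|}$.
- If $G_j>0$ and $w\le G_j/2$, then $G_{j+1}\ge G_j/2\ge\frac12\sqrt{G_j}$.
- If $G_j>0$ and $w>G_j/2$, then (11) gives $|G_{j+1}|\ge c_1\sqrt{G_j/2}$ with probability at least $\frac14$.

Let $c_2=\min\{\frac12,c_1/\sqrt2\}$. In every case, $|G_{j+1}|\ge c_2\sqrt{|G_j|}$ with conditional probability at least $\frac14$.

With probability at least $6^{-r}$, the events for all $r$ waves occur. Induction then gives $|G_j|\ge c_2^2\,k^{2^{1-j}}$ for all $j\le r$. Hence $\mathbb E|G_r|-\mathbb E\,\mathrm{OPT}(D)\ge c_2^2\,6^{-r}k^{2^{1-r}}-1$. ∎

### B.2 Proof of Theorem 6

Let $\Gamma$ be the regret, let $k\ge25$, and put $x=1/\sqrt k$. For $h\in\{0,1,2\}$, define $q_h$ by $1-q_h=\frac12(1+x)^h$. Write $\Pr_h$ and $\mathbb E_h$ for the law in which agents attend independently with probability $q_h$. Then
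$$\beta nq_0=k,\qquad\beta nq_1=k-\sqrt k,\qquad\beta nq_2=k-2\sqrt k-1 .$$
Let $Y$ be the number of agents seated, and let $X=\max\{k-Y,0\}$ be the shortfall.

*Equality forces a shortfall under $q_1$.* For every $D$ we have $\mathbb E[Y\mid D]\le(1+\varepsilon)\beta|R|$. Therefore
$$\mathbb E_1X\ge k-(1+\varepsilon)(k-\sqrt k)\ge\sqrt k/2 .$$

*Regret limits the shortfall under $q_0$ and $q_2$.* The choice $p\equiv\beta$ shows that $\mathrm{OPT}(D)\le\big|k-\beta|R|\big|$. The standard deviation of $\beta|R|$ is at most $\beta\sqrt n/2\le1$. Therefore
$$\mathbb E_0X\le\Gamma+1,\qquad\mathbb E_2X\le\Gamma+2\sqrt k+2 .$$

*The three laws are close.* Fix the procedure's coins. A complete transcript $\omega$ with $Y$ attendees and $F$ dropouts has probability $\Pr_h[\omega]=q_h^Y(1-q_h)^F$. We have $(1-q_1)^2=(1-q_0)(1-q_2)$, and
$$\frac{q_1^2}{q_0q_2}=1+\frac{2x^2}{1-2x-x^2}\le1+\frac4k .$$
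If $X>0$ then $Y<k$, and so $\Pr_1[\omega]^2\le e^4\Pr_0[\omega]\Pr_2[\omega]$. Cauchy–Schwarz over transcripts and coins gives $(\mathbb E_1X)^2\le e^4\,\mathbb E_0X\cdot\mathbb E_2X$. Thus
$$k/4\le e^4(\Gamma+1)(\Gamma+2\sqrt k+2),$$
which implies $\Gamma=\Omega(\sqrt k)$. ∎

### B.3 Proof of Proposition 7

Let $n=2k\ge4$ be a power of two, and let $H$ be an $n\times n$ Hadamard matrix whose first row is all ones. Each other row splits the pool into two groups of size $n/2$. Give these groups quotas $\ell_g=u_g=k/2$, so that $m=2n-1$. Take $\alpha=\beta=\frac12$ and $D=\emptyset$. Then $\mathrm{OPT}(D)=0$.

For any $K\subseteq N$, the vector $x=\mathbf 1_K-\frac12\mathbf 1$ has $\|Hx\|_2^2=n^2/4$. So some row of $H$ has inner product at least $\sqrt n/2$ with $x$ in absolute value. If it is the first row, the panel size is off by at least $\sqrt n/2$, and $\Phi$ weights this by $u_{\min}/k=\frac12$. Otherwise one of that row's two groups is off by at least $\sqrt n/4$. In both cases $\Phi(v(K))\ge\sqrt n/4=\Omega(\sqrt m)$. ∎
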